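# On the Price of Noisy Covariates in Out-of-Sample Prediction: A Batch of Test Points Can Replace Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study out-of-sample prediction in error-in-variables regression with fixed design, the setting in which Agarwal, Shah and Shen analyzed principal component regression (PCR). We ask how much the covariate noise costs relative to an oracle that sees the clean covariates. We give an estimator whose oracle inequality holds for every pair of training and test designs, with no rank, spectral or subspace inclusion assumption. The effective rank $r$ enters only through its ratio to the number $m$ of unlabeled test points. Once $m\ge r$, the bound is locally minimax at every design without full column rank. Under a quantitative form of subspace inclusion, we then determine the minimax rate for all $m$ and $r$, up to absolute constants. With $n$ training points, $n$ covariates and diffuse weights, it is $(1+\sqrt{r/m})/n$. The fast rate $1/n$ is therefore attainable at full rank. There, every method that predicts test points one at a time is limited to $1/\sqrt n$, and so is PCR with both of its ranks chosen in hindsight.

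## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ and $X'\in\mathbb R^{m\times p}$ be unknown deterministic matrices of training and test covariates. We observe

$$y=X\beta+\varepsilon,\qquad Z=X+W,\qquad Z'=X'+W',\tag{1}$$

where $\varepsilon,W,W'$ are noise. The goal is to estimate the vector of expected test responses $\theta=X'\beta$.

Agarwal, Shah and Shen (2020) show that PCR achieves mean squared error $\widetilde O(1/n)$ when $n\asymp m\asymp p$. They assume that $X$ has bounded rank, that both designs have well-balanced spectra, and that *subspace inclusion* holds: $\mathrm{rowspan}(X')\subseteq\mathrm{rowspan}(X)$.

With clean covariates, only the last assumption would matter. If $X'=AX$, then $Ay$ is unbiased for $\theta$, and its error depends on $A$ alone. The other assumptions serve to control the covariate noise, and it is not clear that they are needed.

Their algorithm also has an unusual feature. It runs a second PCA on $Z'$, so the prediction at one test point depends on the other, unlabeled, test points. These two observations lead to our questions.

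> **Q1:** On an arbitrary pair of designs, how much worse must one predict than an oracle that sees the clean covariates?
>
> **Q2:** How much is gained by predicting the test points jointly, and does the second PCA realize that gain?

### 1.1 Contributions

*Prediction on every design.* For Q1, Theorem 4.1 gives an oracle inequality with no assumption on $(X,X')$, and a local lower bound that matches it for large batches. Suppose $\|\beta\|\le b$ with $b^2(n+p)=O(1)$, and let $r$ count the singular values of $X$ above the noise level. Then noisy covariates cost a constant factor and an additive $b^2(1+r/m)$. The dependence on $r/m$ cannot be improved.

*The value of the test batch.* For Q2, suppose each test row is a combination of training rows with coefficient norm at most $a$. Theorem 4.2 shows that the minimax risk over designs of rank at most $r$ is of order

$$a^2+b^2+a^2b^2(n+p)+\min\Big\{ab\sqrt r,\ (ab+b^2)\sqrt{r/m}\Big\}.$$

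For rules that treat test points separately, the last term is $ab\sqrt r$ for every $m$. The upper bound uses a new bisection scheme, which lets different directions of the prediction vector use different numbers of principal components.

*Suboptimality of PCR.* Theorem 4.3 shows that PCR can miss the minimax rate by a factor $\sqrt r$, however its two ranks are chosen.

### 1.2 Organization

Section 2 describes the estimators and Section 3 the assumptions. Section 4 states the results, and Section 5 applies them to synthetic controls. Section 6 covers related work and Section 7 concludes. The theorems are proved in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^q}$ for moment norms. The $i$-th largest singular value of $X$ is $s_i(X)$. For an index set $I$, $M_I$ denotes the corresponding columns of a matrix, $\eta_I$ the entries of a vector, and $S_I$ the block of a diagonal matrix. The map $\mathrm{off}(\cdot)$ sets the diagonal to zero. The letters $C,c$ denote positive absolute constants, and $\asymp$ means equality up to such constants. Throughout,

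$$\nu=\sqrt{n+p},\qquad \mathrm{MSE}(\hat\theta)=\|\hat\theta-\theta\|^2/m.$$

## 2 Joint Prediction Algorithms

### 2.1 Principal Component Regression

Let $Z^k$ and $Z'^{\ell}$ be the truncated singular value decompositions of ranks $k$ and $\ell$. The PCR predictor of Agarwal, Shah and Shen is

$$\hat\theta^{k,\ell}=Z'^{\ell}(Z^k)^\dagger y.$$

We keep its first PCA and replace the second.

### 2.2 Description of the Main Algorithm

*I: Compression.* Fix a threshold $t$, equal to $8\nu$ unless stated otherwise. Let $k$ be the number of singular values of $Z$ above $t$. Write $Z^k=USV^T$ with $S=\mathrm{diag}(\hat s_1,\dots,\hat s_k)$ in decreasing order, and set

$$\eta=S^{-1}U^Ty,\qquad B=Z'V.$$

If $k=0$, we predict zero. The product $B\eta$ is PCR without the second PCA.

*II: Weighted de-noising.* For $I\subseteq[k]$ and $w>0$, solve the convex program

$$\hat M_I(w)=\arg\min_{F\in\mathbb R^{m\times |I|}}\ \|FS_I^{-1}\|_F^2+w\|B_I-F\|^2.\tag{2}$$

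Given a bound $b$ on $\|\beta\|$, predict $\hat\theta^{\rm joint}=\hat M_{[k]}(b^2)\,\eta$.

The error of $B\eta$ contains the product of the test noise and the response noise, summed over all $k$ components. The first term in (2) charges for passing response noise on to the predictions. The second term is an operator norm, to which the test noise contributes only $O(m+k)$ for the entire batch.

### 2.3 A Bisection Variant for Small Batches

For $m<k$ we also use a refinement, which takes the inclusion bound $a$ as a further input. Put

$$K=k\vee m,\quad D=\lfloor\log_2(K/m)\rfloor,\quad \tau_l=2^{-l/4}(1+a/b)\sqrt{mK},\quad w=ab\sqrt{m/K}.$$

Build a binary tree of intervals with root $[k]$ at level $0$ and leaves at level $D$. Each internal node $I$ splits into a first half $I^+$, carrying the larger singular values, and a second half $I^-$. The two sizes differ by at most one. Let $s_I=\min_{i\in I^+}\hat s_i$.

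Each node receives a subspace $\mathcal E_I\subseteq\mathbb R^m$ with orthogonal projector $P_I$. The root receives $\mathbb R^m$. At an internal node $I$ of level $l$:

1. If $a^2s_I^2\ge\tau_l$, set $\mathcal E_{I^-}=\mathcal E_I$.
2. Otherwise, let $\mathcal E_{I^-}$ be spanned by the eigenvectors of $P_I\,\mathrm{off}(B_{I^-}B_{I^-}^T)P_I$ with eigenvalue above $\tau_l$. If there are more than $J_I=\lfloor ma^2s_I^2/\tau_l\rfloor$ of them, keep only the top $J_I$.
3. In both cases, let $\mathcal E_{I^+}$ be the orthogonal complement of $\mathcal E_{I^-}$ in $\mathcal E_I$.

The prediction is

$$\hat\theta^{\rm bis}=\sum_{I\text{ internal}}P_{I^-}B_{I^+}\eta_{I^+}+\sum_{I\text{ leaf}}P_I\hat M_I(w)\,\eta_I.\tag{3}$$

In directions where the test data load on the weak half of $I$, we keep the whole strong half and continue with the weak half. In the remaining directions, we discard the weak half and continue with the strong half.

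## 3 Problem Setup

### 3.1 Assumptions

**Assumption 3.1 (Noise).** The entries of $\varepsilon$ and the rows of $W$ and $W'$ are mutually independent with mean zero. Each entry satisfies $\mathbb E\varepsilon_i^2\le1$. Each row $w_i$ satisfies $\mathbb E e^{\langle v,w_i\rangle}\le e^{\|v\|^2/2}$ for all $v$.

The noise laws are unknown and may differ across rows, and coordinates within a row may be dependent. Known bounds on the two noise levels can always be normalized to one by rescaling.

**Assumption 3.2 (Model norm).** $\|\beta\|\le b$ for a known $b>0$.

These assumptions also cover missing data. Suppose the designs have bounded entries and each noisy entry is seen independently with probability $\rho$. Filling in zeros gives (1) with designs $(\rho X,\rho X')$ and parameter $\beta/\rho$. The new noise rows are independent and subgaussian (Agarwal, Shah and Shen, 2020, Appendix B).

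### 3.2 Benchmarks

Define

$$R(X,X')=\frac1m\min_{A\in\mathbb R^{m\times n}}\Big\{\|A\|_F^2+b^2\|X'-AX\|^2\Big\},$$

$$\Lambda(X,X')=\frac1m\max_{\delta\ne0}\frac{\|X'\delta\|^2}{\|\delta\|^2+\|X\delta\|^2/\nu^2},\qquad r_\nu(X)=\#\{i:s_i(X)>\nu\}.$$

The quantity $R$ is the worst-case risk of the best linear rule $Ay$ for an oracle that knows $(X,X')$. It is known to be within a constant factor of that oracle's minimax risk (Section 6.2).

The quantity $\Lambda$ measures how much the test design loads on directions where the training design is below the noise level. Since $\|X'\delta\|\le\|A\|\|X\delta\|+\|X'-AX\|\|\delta\|$, the Cauchy–Schwarz inequality gives

$$m\Lambda\le\nu^2\|A\|^2+\|X'-AX\|^2\quad\text{for every }A.\tag{4}$$

## 4 Main Results

### 4.1 Prediction on Every Design

Let $\mathcal N(X,X')$ be the set of pairs $(\tilde X,\tilde X')$ with $\|\tilde X-X\|\le\nu$ and $\|\tilde X'-X'\|\le\sqrt m$.

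**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold. Fix any pair $(X,X')$ and evaluate $R,\Lambda,r_\nu$ there.

(i) If the data come from $(X,X')$, or from any other pair in $\mathcal N(X,X')$, then

$$\mathbb E\,\mathrm{MSE}(\hat\theta^{\rm joint})\le C\Big\{R+b^2\Lambda+b^2\Big(1+\frac{r_\nu}{m}\Big)\Big\}.$$

(ii) Suppose $\mathrm{rank}(X)<p$ and $\varepsilon$ is standard Gaussian. Then every estimator, even one given the clean covariates, satisfies

$$\sup_{\mathcal N(X,X'),\ \|\beta\|\le b}\mathbb E\,\mathrm{MSE}(\hat\theta)\ge\tfrac1{20}\{R+b^2\Lambda+b^2\}.$$

*Interpretation.* The rank condition in (ii) is automatic when $p>n$. For $m\ge r_\nu$ the two bounds match, so a single estimator is locally minimax at all such designs. No gap in the spectrum is needed.

The term $\Lambda$ combines the two quantities that govern the analysis of Agarwal, Shah and Shen. If $X$ has rank $r$ and $H_\perp$ projects onto its nullspace, then

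$$\|X'H_\perp\|^2\le m\Lambda\le\|X'H_\perp\|^2+\|X'\|^2\,\nu^2/s_r(X)^2.$$

The first term on the right is the violation of subspace inclusion, and $s_r(X)/\nu$ is their signal-to-noise ratio up to a constant. The upper bound can be very loose, because weak directions of $X$ are harmless when $X'$ makes little use of them.

**Corollary 4.1.** If $b^2(n+p)\le1$, then on every pair of designs

$$\mathbb E\,\mathrm{MSE}(\hat\theta^{\rm joint})\le C\{R+b^2(1+r_\nu/m)\}.$$

*Proof.* By (4), $b^2\Lambda\le R$. ∎

An error of $b^2$ is what $Z'\beta$ can incur with $\beta$ known. So for diffuse models and large batches, the cost of not knowing the designs and the cost of not knowing the model add, up to a constant factor.

**Corollary 4.2.** Suppose subspace inclusion holds, the entries of $X$, $X'$ and $X\beta$ are $O(1)$, and covariates are observed with probability $\rho$. Suppose the designs have ranks $r$ and $r'$, with nonzero singular values of order $\sqrt{np/r}$ and $\sqrt{mp/r'}$. For a suitable $b\asymp\rho^{-1}\sqrt{r/p}$,

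$$\mathbb E\,\mathrm{MSE}(\hat\theta^{\rm joint})=O\Big(\frac{r^2}{\rho^2\,r'\,(n\wedge p)}\Big).$$

*Proof.* Replacing $\beta$ by $X^\dagger X\beta$ changes neither the data nor $\theta$, and the new norm is $O(\sqrt{r/p})$. The matrix $A=X'X^\dagger$ has $\|A\|^2=O(mr/(nr'))$ and $\|A\|_F^2=O(mr/n)$. Apply Theorem 4.1 to the zero-filled data, using (4) and $r'\le r\wedge m$. ∎

In this setting the bound of Agarwal, Shah and Shen contains the term $r^3(1\vee p/m)/(\rho^4(n\wedge p))$. Corollary 4.2 places no restriction on the relative sizes of $n,m,p$.

### 4.2 The Value of the Test Batch

Let $\mathcal C(r,a,b)$ consist of all instances that satisfy Assumptions 3.1 and 3.2, have $\mathrm{rank}(X)\le r$, and satisfy the following condition.

**Assumption 4.1 (Quantitative subspace inclusion).** $X'=AX$ for a matrix $A$ whose rows have norm at most $a$.

Call an estimator *pointwise* if its $j$-th coordinate depends only on $y$, $Z$ and the $j$-th row of $Z'$.

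**Theorem 4.2.** For all $m\ge1$, $2\le r\le n\wedge p$ and $a,b>0$,

$$\inf_{\hat\theta}\sup_{\mathcal C(r,a,b)}\mathbb E\,\mathrm{MSE}\ \asymp\ a^2+b^2+a^2b^2(n+p)+\min\Big\{ab\sqrt r,\ (ab+b^2)\sqrt{\frac rm}\Big\}.\tag{5}$$

Over pointwise estimators, the same statement holds with the minimum replaced by $ab\sqrt r$.

The first branch of the minimum is attained by $B\eta$ with $t^2=64\nu^2+\sqrt r/(ab)$. The second is attained by $\hat\theta^{\rm bis}$, which does not use $r$.

*Interpretation.* With clean covariates the minimax risk on this class is of order $a^2$, and a pointwise rule attains it. Thus both the dependence on rank and the benefit of joint prediction are caused by the covariate noise.

For $a=b=\nu^{-1}$, the rate is $a^2(1+\sqrt{r/m})$. In this regime, a batch of size $m\gtrsim r$ is necessary and sufficient to recover the clean rate.

The same lower bounds show that the remainder in Corollary 4.1 is sharp.

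**Corollary 4.3.** Suppose an estimator satisfies $\mathbb E\,\mathrm{MSE}\le LR+\Delta$ on all instances with $\mathrm{rank}(X)\le r$, where $L\ge1$ and $2\le r\le n\wedge p$. Then $\Delta\ge cb^2r/(mL)$. If the estimator is pointwise, then $\Delta\ge cb^2r/L$.

*Proof.* On $\mathcal C(r,a,b)$ we have $R\le a^2$. Appendix E therefore gives $La^2+\Delta\ge ab\sqrt{r/m}/16$ for every $a$. Take $a=b\sqrt{r/m}/(32L)$. For pointwise estimators, use the bound $ab\sqrt r/16$ in the same way. ∎

### 4.3 The Second PCA Does Not Realize the Gain

**Theorem 4.3.** Let $r=2m\le n\wedge p$, with $m$ larger than an absolute constant. For every $a>0$ there is an instance in $\mathcal C(r,a,a)$ on which, with probability at least $1/2$,

$$\min_{k,\ell}\mathrm{MSE}(\hat\theta^{k,\ell})\ge ca^2\sqrt r.$$

Suppose also that $n=p$ is a power of two, $a=n^{-1/2}$ and $r\le cn^{2/7}$. Then all entries of $X$, $X'$, $X\beta$ and $\theta$ can be taken to lie in $[-1,1]$.

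*Interpretation.* For $a^2(n+p)=O(1)$, Theorem 4.1 bounds the risk of $\hat\theta^{\rm joint}$ on this instance by $O(a^2)$. PCR loses a factor $\sqrt r$ because its second PCA ranks directions by their size in $Z'$ alone. Program (2) also accounts for how well the training data determine each direction.

### 4.4 Discussion

Three features of the lower bounds should be kept in mind. Theorem 4.1(ii) concerns a neighborhood at the scale of the noise's operator norm, and does not claim that all designs in it are indistinguishable. The term $a^2b^2(n+p)$ in (5) is proved using unknown noise variances, and may be improvable under known white noise. Finally, the class $\mathcal C(r,a,b)$ does not bound the entries of the designs.

## 5 Synthetic Controls

In synthetic controls (Abadie, Diamond and Hainmueller, 2010), $Z$ and $Z'$ hold the outcomes of $p$ donor units over $n$ pre-treatment and $m$ post-treatment periods. The vector $y$ is the treated unit's pre-treatment path, and $\theta$ is its expected counterfactual trajectory. The entries of $\beta$ are unit weights, and the rows of $A$ are time weights.

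Suppose the unit weights are $O(1/p)$ and the time weights are $O(1/n)$. Then we may take $b\asymp p^{-1/2}$ and $a\asymp n^{-1/2}$. For $m\gtrsim n\wedge p$, Theorem 4.1 recovers the whole trajectory with mean squared error $O(1/n+1/p)$, without any factor model.

For $n=p=r=2m$ and $a=b=n^{-1/2}$, the worst-case errors over $\mathcal C(r,a,b)$ are as follows.

| Method | Order of worst-case error |
|---|---|
| Oracle with noiseless donor outcomes | $1/n$ |
| $\hat\theta^{\rm joint}$ | $1/n$ |
| Best rule that imputes each period separately | $1/\sqrt n$ |
| PCR with the best $(k,\ell)$ | $1/\sqrt n$ |

The third row covers every method that fits donor weights on pre-treatment data and then applies them period by period. Post-treatment donor outcomes therefore carry information that such methods cannot use.

## 6 Related Works

### 6.1 Principal Component Regression and Error-in-Variables

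The model, the subspace inclusion condition and the two-PCA predictor are taken from Agarwal, Shah and Shen (2020). Agarwal, Shah, Shen and Song (2021) treat random designs, and Agarwal, Harris, Whitehouse and Wu (2023) treat adaptively collected data. These bounds depend on an exact or approximate rank and on the smallest retained singular value. Thresholding at the noise level, as in Step I, follows Chatterjee (2015).

Dang, Patil and Rinaldo (2026) also ask when measurement error preserves the clean rate, and obtain sharp minimax rates. They consider independent Gaussian covariates with isotropic error, spectral decay, and a single test point drawn from the training distribution. We allow arbitrary fixed designs and find an effect of the batch size, which their formulation does not have.

### 6.2 Minimax Prediction with Clean Covariates

The benchmark $R$ comes from linear minimax theory (Kuks and Olman, 1972; Pinsker, 1980). Its near-optimality among all estimators is known; see Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024). We include a short proof for completeness.

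Lei, Hu and Lee (2021) use this benchmark under covariate shift and show that it can outperform ridge regression. Program (2) is their kind of program, applied to compressed noisy data. They need many unlabeled points to estimate a population covariance. That need is absent in fixed design, where the batch helps for a different reason.

### 6.3 Panel Data

Bai and Ng (2021) and Yan and Wainwright (2024) give sharp results for low-rank panels with sufficiently strong factors. We regard Corollary 4.2 as a check against that regime.

The joint use of unit and time weights is central to Arkhangelsky et al. (2021). Hirshberg (2021) permits weak factors, with bounds that involve an approximate rank and concern one period or a fixed average of periods. Imbens and Viviano (2023) allow high rank when few of the factors are confounded. We know of no earlier minimax rate for the whole trajectory at arbitrary rank, and of no earlier separation between joint and pointwise prediction in this model.

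### 6.4 Techniques

Diagonal deletion and the eigenvalue scale $\sqrt{mk}$ come from subspace estimation for unbalanced matrices (Cai and Zhang, 2018; Cai et al., 2021). The tree in Section 2.3 adapts the dyadic decomposition of a triangular array, familiar from the Rademacher–Menshov inequality. Our thresholds decay geometrically down the tree, which removes the usual logarithm. The sign mixtures in Appendix E are a standard source of $\sqrt r$ lower bounds (Ingster and Suslina, 2003).

## 7 Conclusion

For out-of-sample prediction with noisy covariates, the rank matters only in comparison with the number of test points. Two problems remain open. Our estimators use the bound $b$, and the bisection variant also uses $a$; we have not determined the cost of adapting to them. For $m<r_\nu$, we have the sharp rate over a class but no matching characterization at each design.

## Appendix A. Proof of Theorem 4.1

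Run Step I with a threshold $t\ge8\nu$ on data generated by $(X,X',\beta)$. Set

$$\kappa=1+\|W\|/\nu,\quad M=X'V,\quad N=W'V,\quad \bar\eta=S^{-1}U^TX\beta,\quad \xi=U^T\varepsilon.$$

Then

$$B=M+N,\qquad \eta=\bar\eta+S^{-1}\xi.$$

Write $\mathbb E_W$ for expectation conditional on $W$. Under this conditioning, $k,S,M,\bar\eta$ are fixed, and $N$ has independent rows that are subgaussian as in Assumption 3.1. The vector $\xi$ is independent of $N$, has mean zero, and satisfies $\mathbb E_W\xi\xi^T\preceq I$.

*Key lemmas.* The following two lemmas are proved in Sections A.1 and A.2.

**Lemma A.1.**

(a) $\|\bar\eta\|\le\kappa b$ and $\|XVS^{-1}\|\le\kappa$.

(b) $\theta-M\bar\eta=X'\delta$ for a vector $\delta$ with $\|\delta\|\le\kappa b$ and $\|X\delta\|\le\kappa^2tb$.

(c) $\|\kappa\|_{L^8}\le C$. If at most $r$ singular values of $X$ exceed $2\nu$, then $\|k\|_{L^2}\le r+1$.

**Lemma A.2.** For every $I$, every $w>0$ and every matrix $M_0$, the solution $\hat M=\hat M_I(w)$ satisfies

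$$\|\hat MS_I^{-1}\|_F^2+w\|\hat M-M_I\|^2\le2\|M_0S_I^{-1}\|_F^2+4w\|M_I-M_0\|^2+6w\|N_I\|^2.$$

*Upper bound.* Let the data come from $(\tilde X,\tilde X')\in\mathcal N(X,X')$, and apply the notation and lemmas above to this pair. Lemma A.1(b) gives $\|X\delta\|\le\|\tilde X\delta\|+\nu\|\delta\|\le9\kappa^2\nu b$. By the definition of $\Lambda$,

$$\|\theta-M\bar\eta\|^2\le2\|X'\delta\|^2+2m\|\delta\|^2\le C\kappa^4mb^2(\Lambda+1).\tag{6}$$

Let $A$ attain the minimum in $R(X,X')$, and put $M_0=AXV$. Then

$$\|M_0S^{-1}\|_F\le(\kappa+1)\|A\|_F,\qquad \|M-M_0\|\le\|X'-AX\|+\sqrt m.$$

We have $\hat\theta^{\rm joint}-M\bar\eta=(\hat M-M)\bar\eta+\hat MS^{-1}\xi$, and $\hat M$ does not depend on $\varepsilon$. Lemma A.2 with $w=b^2$ and Lemma D.1(a) give

$$\mathbb E_W\|\hat\theta^{\rm joint}-M\bar\eta\|^2\le\mathbb E_W\big[\kappa^2b^2\|\hat M-M\|^2+\|\hat MS^{-1}\|_F^2\big]\le C\kappa^4\{mR+b^2(m+k)\}.\tag{7}$$

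By Weyl's inequality, at most $r_\nu(X)$ singular values of $\tilde X$ exceed $2\nu$. Lemma A.1(c) and Cauchy–Schwarz give $\mathbb E\kappa^4k\le C(r_\nu+1)$. Averaging (6) and (7) over $W$ proves (i).

*Lower bound by $R$.* Fix the designs at $(X,X')$. By the minimax theorem for convex–concave functions,

$$mR=\max_{\Omega\succeq0,\ \mathrm{tr}\,\Omega\le b^2}\ \min_A\Big\{\|A\|_F^2+\mathrm{tr}\big[(X'-AX)\Omega(X'-AX)^T\big]\Big\}.$$

Write a maximizer as $\Omega=FF^T$, where $F$ has orthogonal columns. The inner problem is a ridge regression, so

$$mR=\mathrm{tr}\big[X'F(I+F^TX^TXF)^{-1}F^TX'^T\big].$$

Let $\beta=F\zeta$, where the $\zeta_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|\beta\|^2\le\mathrm{tr}\,\Omega\le b^2$, and the prior has Fisher information $\pi^2I$.

The matrix van Trees inequality bounds the Bayes error covariance below by the inverse of the sum of the prior and expected likelihood informations (Van Trees, 1968; Gill and Levit, 1995). For $\zeta$, this inverse is $(\pi^2I+F^TX^TXF)^{-1}$. Hence the Bayes MSE for $\theta=X'F\zeta$ is at least $R/\pi^2$.

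*Lower bound by $b^2(1+\Lambda)$.* Choose $\gamma$ with $\|\gamma\|^2+\|X\gamma\|^2/\nu^2=1$ and $\|X'\gamma\|^2=m\Lambda$. Let $v_0$ be a unit null vector of $X$. For one choice of sign, $\|X'(v_0\pm\gamma/2)\|\ge\|X'\gamma\|/2$. The norm of $v_0\pm\gamma/2$ lies in $[1/2,3/2]$, so its normalization $v$ satisfies

$$\|Xv\|\le\nu,\qquad \|X'v\|\ge\sqrt{m\Lambda}/3.$$

Let $u$ be a unit vector in the direction of $X'v$, chosen arbitrarily if $X'v=0$. The pair

$$\tilde X=X(I-vv^T),\qquad \tilde X'=X'+\sqrt m\,uv^T$$

belongs to $\mathcal N(X,X')$. At this pair, $\beta=bv$ and $\beta=-bv$ produce the same law of the data. The worst-case risk is therefore at least $b^2\|\tilde X'v\|^2/m\ge b^2(1+\Lambda/9)$. Averaging the two lower bounds proves (ii). ∎

### A.1 Proof of Lemma A.1

Since $U^TZ=SV^T$ and $ZV=US$,

$$\bar\eta=V^T\beta-S^{-1}U^TW\beta,\qquad XVS^{-1}=U-WVS^{-1}.$$

As $\|S^{-1}\|\le1/\nu$, part (a) follows.

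For (b), take

$$\delta=\beta-V\bar\eta=(I-VV^T)\beta+VS^{-1}U^TW\beta.$$

Then $\|\delta\|\le\kappa b$. The vector $Z\delta=(Z-Z^k)\beta+UU^TW\beta$ has norm at most $\kappa tb$, and $\|W\delta\|\le(\kappa-1)\kappa tb$. Adding these gives $\|X\delta\|\le\kappa^2tb$.

For (c), Lemma D.1(a) bounds the moments of $\kappa$ and gives $\mathbb P(\|W\|>6\nu)\le e^{-2\nu^2}$. Outside this event, $k\le r$ by Weyl's inequality. Since always $k\le\nu^2$, we get $\|k\|_{L^2}\le r+\nu^2e^{-\nu^2}\le r+1$. ∎

### A.2 Proof of Lemma A.2

The left side is at most twice the objective (2) at $\hat M$, plus $2w\|N_I\|^2$. Bound that objective by its value at $M_0$, and use $\|B_I-M_0\|^2\le2\|M_I-M_0\|^2+2\|N_I\|^2$. ∎

## Appendix B. Proof of Theorem 4.2: Upper Bounds

Keep the notation of Appendix A. Under Assumption 4.1, $M=\bar AS$ with $\bar A=AXVS^{-1}$. By Lemma A.1, the rows of $\bar A$ have norm at most $\kappa a$, and

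$$\|\theta-M\bar\eta\|^2=\|AX\delta\|^2\le m\kappa^4a^2b^2t^2.\tag{8}$$

For any index set $J$, write $\mu_J=M_J\bar\eta_J$. Then

$$B_J\eta_J=\mu_J+N_J\bar\eta_J+N_JS_J^{-1}\xi_J+\bar A_J\xi_J.\tag{9}$$

### B.1 The Pointwise Estimator

By (9),

$$\mathbb E_W\|B\eta-M\bar\eta\|^2\le3m(\kappa^2b^2+k/t^2+\kappa^2a^2).$$

Together with (8) and Lemma A.1(c), this bounds the risk by $C(a^2+b^2+a^2b^2t^2+r/t^2)$. The choice $t^2=64\nu^2+\sqrt r/(ab)$ gives $C(a^2+b^2+a^2b^2\nu^2+ab\sqrt r)$.

### B.2 The Bisection Estimator

Take $t=8\nu$. Until the last step, all probabilities and moments are conditional on $W$. The subspaces $\mathcal E_I$ are functions of $(Z,Z')$, so they are independent of $\xi$.

Level $l\le D$ has $2^l$ nodes, whose subspaces form an orthogonal decomposition of $\mathbb R^m$. Each of these nodes has at most $d_l=2^{1-l}K$ elements. Moreover, $d_l\ge m$ and $d_D<4m$.

For an internal node $I$ of level $l$, let $Q$ have orthonormal columns spanning the row space of $M_{I^-}$. It is fixed and has at most $m$ columns. Define

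$$e_I=\|N_{I^-}Q\|^2+\|\mathrm{off}(N_{I^-}N_{I^-}^T)\|.$$

Lemma D.1 gives

$$\|e_I\|_{L^8}\le C\sqrt{md_l}\le C2^{-l/4}\tau_l.\tag{10}$$

The next lemma bounds the signal discarded and the dimension retained at each node. It is proved in Section B.3.

**Lemma B.1.** At every internal node $I$ of level $l$,

$$\|P_{I^+}M_{I^-}\|^2\le7\kappa^2\tau_l+12e_I,\tag{11}$$

$$\dim\mathcal E_{I^-}\le\frac{s_I^2}{\tau_l}\Big\{a^2\dim\mathcal E_I+3\|\bar A_{I^-}\|_F^2+ma^2\,\mathbb 1[6e_I>\tau_l]\Big\}.\tag{12}$$

*Decomposing the error.* Expand $P_I\mu_I=(P_{I^+}+P_{I^-})(\mu_{I^+}+\mu_{I^-})$ recursively from the root. This gives

$$M\bar\eta=\sum_{I\text{ internal}}(P_{I^-}\mu_{I^+}+P_{I^+}\mu_{I^-})+\sum_{I\text{ leaf}}P_I\mu_I.$$

By (3) and (9),

$$\hat\theta^{\rm bis}-M\bar\eta=\sum_{l<D}(-T_{1,l}+T_{2,l}+T_{3,l})+T_4+T_5.$$

Here, with sums over the nodes of level $l$,

$$T_{1,l}=\sum_IP_{I^+}\mu_{I^-},\quad T_{2,l}=\sum_IP_{I^-}N_{I^+}\bar\eta_{I^+},\quad T_{3,l}=\sum_IP_{I^-}N_{I^+}S_{I^+}^{-1}\xi_{I^+},$$

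and

$$T_4=\sum_{I\text{ internal}}P_{I^-}\bar A_{I^+}\xi_{I^+},\qquad T_5=\sum_{I\text{ leaf}}P_I(\hat M_I\eta_I-\mu_I).$$

In each of these five sums except $T_4$, the summands are mutually orthogonal. Put $q=\sqrt{K/m}\ge1$.

*Bounding $T_{1,l}$.* By (10), (11) and $\sum_I\|\bar\eta_{I^-}\|^2\le\kappa^2b^2$,

$$\mathbb E_W\|T_{1,l}\|^2\le C\kappa^4b^2\tau_l=C\kappa^42^{-l/4}m(ab+b^2)q.$$

*Bounding $T_{2,l}$.* Dropping the projectors gives $\mathbb E_W\|T_{2,l}\|^2\le m\kappa^2b^2$. Since $D^2\le Cq$,

$$\mathbb E_W\Big\|\sum_{l<D}T_{2,l}\Big\|^2\le Cm\kappa^2b^2q.$$

*Bounding $T_{3,l}$.* Let $f_l$ count the nodes of level $l$ with $6e_I>\tau_l$. By (10) and Markov's inequality, each such event has probability at most $C2^{-2l}$. Hence $\|f_l\|_{L^2}\le C$.

Let $h_l=\max_I\|N_{I^+}\|^2$, with the maximum over level $l$. Bounding a maximum of fourth powers by their sum, Lemma D.1(a) gives $\|h_l\|_{L^4}\le C2^{l/4}d_l$.

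Averaging over $\xi$ and then applying (12),

$$\mathbb E_W\|T_{3,l}\|^2\le\mathbb E_W\Big[h_l\sum_I\frac{\dim\mathcal E_{I^-}}{s_I^2}\Big]\le\frac{ma^2}{\tau_l}\,\mathbb E_W\big[h_l(1+3\kappa^2+f_l)\big].$$

By Cauchy–Schwarz, the right side is at most

$$C\kappa^22^{-l/2}ma^2K/\tau_0\le C\kappa^22^{-l/2}m\,ab\,q.$$

*Bounding $T_4$.* The coefficient of $\xi_i$ is $\big(\sum_{I:\,i\in I^+}P_{I^-}\big)\bar A_{\{i\}}$. Take two nodes $I,J$ in this sum, with $J$ deeper. Then $J\subseteq I^+$, so $\mathcal E_{J^-}\subseteq\mathcal E_{I^+}\perp\mathcal E_{I^-}$. The sum of projectors is therefore a projector, and

$$\mathbb E_W\|T_4\|^2\le\|\bar A\|_F^2\le m\kappa^2a^2.$$

*Bounding $T_5$.* There are at most $K/m$ leaves, each with $\mathbb E_W\|N_I\|^2\le Cm$. Lemma A.2 with $M_0=M_I$ gives

$$\mathbb E_W\|T_5\|^2\le\sum_{I\text{ leaf}}\Big(1+\frac{\|\bar\eta_I\|^2}{w}\Big)\big(2\|\bar A_I\|_F^2+Cwm\big)\le C\kappa^4\Big(ma^2+wK+\frac{ma^2b^2}{w}+mb^2\Big).$$

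By the choice of $w$, both middle terms equal $m\,ab\,q$.

*Collecting terms.* The bounds on $T_{1,l}$ and $T_{3,l}$ decay geometrically in $l$. Minkowski's inequality and (8) yield

$$\mathbb E_W\,\mathrm{MSE}(\hat\theta^{\rm bis})\le C\kappa^4\{a^2+a^2b^2\nu^2+(ab+b^2)q\}.$$

By Lemma A.1(c), $\mathbb E\kappa^4q\le C(1+\sqrt{r/m})$. Since $ab\le a^2+b^2$, this is the second branch of (5). ∎

### B.3 Proof of Lemma B.1

If $a^2s_I^2\ge\tau_l$, then $P_{I^+}=0$ and both claims are immediate. Suppose $a^2s_I^2<\tau_l$. In this proof, abbreviate $M_{I^-},N_{I^-},e_I$ to $M,N,e$, and let $G=\mathrm{off}(B_{I^-}B_{I^-}^T)$. Each row $M_j$ satisfies $\|M_j\|^2\le\kappa^2a^2s_I^2\le\kappa^2\tau_l$.

For a unit vector $u$,

$$u^TGu=\|M^Tu\|^2+2u^TMN^Tu+u^T\mathrm{off}(NN^T)u-\sum_ju_j^2\big(\|M_j\|^2+2\langle M_j,N_j\rangle\big).$$

Since $M=MQQ^T$,

$$|2u^TMN^Tu|\le\tfrac12\|M^Tu\|^2+2\|NQ\|^2,\qquad |2\langle M_j,N_j\rangle|\le\|M_j\|^2+\|NQ\|^2.$$

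Therefore

$$\tfrac12\|M^Tu\|^2-3e-2\kappa^2\tau_l\le u^TGu\le\tfrac32\|M^Tu\|^2+3e.\tag{13}$$

By the upper bound in (13), the $j$-th largest eigenvalue of $P_IGP_I$ satisfies

$$\lambda_j\le\frac{3s_I^2\|\bar A_{I^-}\|_F^2}{2j}+3e.\tag{14}$$

If $6e\le\tau_l$, then at most $3s_I^2\|\bar A_{I^-}\|_F^2/\tau_l$ eigenvalues exceed $\tau_l$. Otherwise we use the cap $J_I$. This proves (12).

Next, $ma^2s_I^2/\tau_l<J_I+1\le m$, so (14) gives $\lambda_{J_I+1}\le\frac32\kappa^2\tau_l+3e$. Every eigenvalue not selected is at most $\tau_l\vee\lambda_{J_I+1}$. Hence $u^TGu\le\frac32\kappa^2\tau_l+3e$ for all unit $u\in\mathcal E_{I^+}$. The lower bound in (13) now gives (11). ∎

## Appendix C. Proof of Theorem 4.3

We construct the instance with $n=p=r$. For larger dimensions, embed all vectors and matrices, including the noise, isometrically in $\mathbb R^n$ and $\mathbb R^p$, and complete $\varepsilon$ to a standard Gaussian vector. This changes neither the PCR predictions nor membership in the class.

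*Construction.* Let $s=r^{1/4}/a$ and $T=24s\sqrt m$. Let $X=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ have strictly decreasing entries with

$$\sigma_1,\dots,\sigma_{m-1}\in[2T,3T],\qquad\sigma_m=T,\qquad\sigma_{m+1}\le2s,\qquad\sigma_r=s.$$

Writing $\mathbf e_i$ for the standard basis vectors, set

$$A=\frac a{\sqrt2}\big([I_m\ \ 0]+\mathbf 1\mathbf e_r^T\big),\qquad X'=AX,\qquad\beta=\frac a{\sqrt2}(\mathbf e_m+\mathbf e_r).$$

Then $\theta=\frac{a^2}2(T\mathbf e_m+s\mathbf 1)$. Take $W=0$, and take $W'$ and $\varepsilon$ standard Gaussian. With probability at least $1-Ce^{-cm}$,

$$\|W'\|\le3\sqrt m,\qquad\|\varepsilon\|\le2\sqrt m,\qquad\sum_{m<i<r}\varepsilon_i^2\ge m/2.\tag{15}$$

*The case $\ell<m$.* Under (15), $Z'$ differs from $\frac a{\sqrt2}[\mathrm{diag}(\sigma_1,\dots,\sigma_m)\ \ 0]$ by at most $4as\sqrt m=aT/6$ in operator norm. Let $u$ be its $m$-th left singular vector. Then

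$$\sqrt2\,aT\sqrt{1-u_m^2}-\frac{aT}6\le\|Z'^Tu\|\le\|Z'^T\mathbf e_m\|\le\frac{aT}{\sqrt2}+\frac{aT}6,$$

so $|u_m|\ge1/2$. Every $\hat\theta^{k,\ell}$ with $\ell<m$ is orthogonal to $u$. Its distance from $\theta$ is therefore at least

$$|\langle u,\theta\rangle|\ge\frac{a^2}2\Big(\frac T2-s\sqrt m\Big)\ge ar^{1/4}\sqrt m.$$

*The case $\ell=m$.* Here $\hat\theta^{k,m}=Z'\hat\beta_k$ with $\hat\beta_k=\sum_{i\le k}(\beta_i+\varepsilon_i/\sigma_i)\mathbf e_i$. Values $k>r$ give the same prediction as $k=r$. Given $\varepsilon$, the error is Gaussian with mean $z_k=X'(\hat\beta_k-\beta)$ and covariance $\|\hat\beta_k\|^2I_m$.

Fix $\varepsilon$ satisfying (15). If $k<r$, the $j$-th coordinate of $z_k$ for $j<m$ equals

$$\frac a{\sqrt2}\varepsilon_j\mathbb 1[j\le k]-\frac{ar^{1/4}}2.$$

Thus $\|z_k\|\ge ar^{1/4}\sqrt m/4$ for large $m$. If $k=r$, then $\|\hat\beta_r\|^2\ge m/(8s^2)=a^2\sqrt r/16$.

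For a standard Gaussian $g\in\mathbb R^m$ and fixed $z$ and $\sigma\ge0$, with probability at least $1-e^{-cm}$,

$$\|z+\sigma g\|\ge\tfrac18\max\{\|z\|,\sigma\sqrt m\}.$$

Indeed, if $\|z\|\ge4\sigma\sqrt m$, use $\|g\|\le2\sqrt m$. Otherwise, Anderson's inequality gives $\mathbb P(\|z+\sigma g\|\le\sigma\sqrt m/2)\le\mathbb P(\|g\|\le\sqrt m/2)$. A union bound over $k\le r$ and the events in (15) proves the first claim.

*Bounded entries.* Let $n=p$ be a power of two and $a=n^{-1/2}$. Embed using normalized Hadamard columns. The entries of $X$ are then at most $3Tr/n\le Cr^{7/4}n^{-1/2}$ in absolute value. Those of $X'$, $X\beta$ and $\theta$ are at most $CT/n$. All are at most one when $r\le cn^{2/7}$. ∎

## Appendix D. Concentration Inequalities

The following bounds are standard (see Vershynin, 2018). We prove them because coordinates within a row may be dependent.

**Lemma D.1.** Let $N\in\mathbb R^{m\times d'}$ have independent rows as in Assumption 3.1.

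(a) $\mathbb P(\|N\|>2x)\le9^{m+d'}e^{-x^2/2}$. In particular, $(\mathbb E\|N\|^{16})^{1/16}\le C\sqrt{m+d'}$.

(b) If $d\ge m\vee d'$, then $(\mathbb E\|\mathrm{off}(NN^T)\|^8)^{1/8}\le C\sqrt{md}$.

*Proof.* For unit vectors $u,v$ we have $\mathbb P(u^TNv>x)\le e^{-x^2/2}$. A union bound over $1/4$-nets gives (a).

For (b), fix a unit vector $u$. For $J\subseteq[m]$, let $g_J$ be the sum over $i\in J$ of $u_i$ times the $i$-th row of $N$. With $J$ uniformly random,

$$u^T\mathrm{off}(NN^T)u=4\,\mathbb E_J\langle g_J,g_{J^c}\rangle.$$

For fixed $J$, the two vectors are independent and satisfy the subgaussian bound of Assumption 3.1. Let $g$ be an independent standard Gaussian vector in $\mathbb R^{d'}$. For $|\lambda|\le1/8$,

$$\mathbb Ee^{4\lambda\langle g_J,g_{J^c}\rangle}\le\mathbb Ee^{8\lambda^2\|g_J\|^2}=\mathbb Ee^{4\lambda\langle g,g_J\rangle}\le\mathbb Ee^{8\lambda^2\|g\|^2}\le e^{16\lambda^2d}.$$

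Apply Jensen's inequality in $J$, choose $\lambda=\pm\frac18\sqrt{m/d}$, and take a union bound over a $1/4$-net. This gives

$$\mathbb P\big(\|\mathrm{off}(NN^T)\|>2x\sqrt{md}\big)\le2\cdot9^me^{m/4-xm/8}.$$

Integrating the tail proves (b). ∎

## Appendix E. Proof of Theorem 4.2: Lower Bounds

It suffices to bound the minimax risk below by each term separately. All constructions are padded with zeros to the required dimensions.

We use one fact repeatedly. If $\omega$ is a uniform sign and the data have law $P_\omega$, then every estimator satisfies

$$\mathbb E(\hat\omega-\omega)^2\ge1-\mathrm{TV}(P_+,P_-).\tag{16}$$

This follows by integrating $(x-1)^2+(x+1)^2\ge2$ against $\frac12\min(dP_+,dP_-)$.

### E.1 The Terms $a^2$ and $b^2$

Use standard Gaussian noise. First take $X=\mathbf e_1\mathbf e_1^T/b$, $X'=(a/b)\mathbf 1\mathbf e_1^T$ and $\beta=\omega b\mathbf e_1$. Then $\theta=a\omega\mathbf 1$, and only $y_1\sim N(\omega,1)$ is informative. By (16), the risk is at least $ca^2$, even with known designs.

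Next take $X=\mathbf e_1\mathbf e_1^T/a$, $\beta=b\mathbf e_1$ and $X'=\omega\mathbf e_1^T$, with $\omega$ uniform on $\{\pm1\}^m$. Then $\theta=b\omega$, and each $\omega_j$ is observed once in unit Gaussian noise. The risk is at least $cb^2$.

### E.2 The Term $a^2b^2(n+p)$

For $d\ge2$, let $v=\sqrt{d-1}\,\mathbf e_1\in\mathbb R^d$. Let $h_1,h_2$ be independent and uniform on $\{0\}\times\{\pm1\}^{d-1}$. The observed pair $(v+h_1,v+h_2)$ has two explanations.

- In world 1, the signal is $(v,v+h_2)$ and the noise is $(h_1,0)$. Set $\gamma=h_2/(d-1)$.
- In world 2, the signal is $(v+h_1,v)$ and the noise is $(0,h_2)$. Set $\gamma=(v-h_1)/(d-1)$.

The randomness in the signal serves as a prior over fixed designs. In both worlds, $\gamma$ has inner products $(0,1)$ with the two signal vectors, and $\|\gamma\|\le1/\chi$ with $\chi=\sqrt{(d-1)/2}$. Set all other noise to zero.

*Rows.* Take $d=p$ and use the pair as the first two training rows. Let $\beta=b\chi\gamma$ and $X'=a\mathbf 1v^T$. In both worlds $y=(0,b\chi)$, so the data have the same law. The target is $0$ in world 1 and $ab\chi\mathbf 1$ in world 2. The risk is at least $a^2b^2(p-1)/8$.

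*Columns.* Take $d=n$ and use the pair as the first two training columns. The noise rows are again independent. In world $j$, let $\beta=b\mathbf e_j$, so that $y=bv$. Let $A=a\chi\mathbf 1\gamma^T$, so that every test row equals $(0,a\chi)$. The data again have the same law, and the targets are $0$ and $ab\chi\mathbf 1$. The risk is at least $a^2b^2(n-1)/8$.

### E.3 The Rank Term

**Lemma E.1.** Let $\omega\in\{\pm1\}$ and $\zeta\in\{\pm1\}^r$ be independent and uniform. Suppose we observe $\mu_1\zeta$ and $\omega\mu_2\zeta$ in independent standard Gaussian noise. If $r\mu_1^2\mu_2^2\le1/32$, then every estimator satisfies $\mathbb E(\hat\omega-\omega)^2\ge1/2$.

*Proof.* Let $q_i$ be the density of $\frac12N(\mu_i,1)+\frac12N(-\mu_i,1)$. Given $\omega$, the $r$ coordinate pairs are independent with density

$$q_1(x_1)q_2(x_2)\{1+\omega\tanh(\mu_1x_1)\tanh(\mu_2x_2)\}.$$

We have $\int\tanh^2(\mu_ix)q_i(x)\,dx\le\min\{1,\mu_i^2(1+\mu_i^2)\}\le2\mu_i^2$. Hence the $\chi^2$ divergence of either law from $(q_1q_2)^{\otimes r}$ is at most $e^{4r\mu_1^2\mu_2^2}-1<1/4$. Each law is then within $1/4$ of this product in total variation, and (16) applies. ∎

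Take $X=sI_r$, $W=0$, and standard Gaussian $W'$ and $\varepsilon$. For $\zeta$ uniform on $\{\pm1\}^r$ and $\omega\in\{\pm1\}^m$, set

$$\beta=\frac{b\,\zeta}{\sqrt r},\qquad A=\frac{a\,\omega\zeta^T}{\sqrt r},\qquad\text{so that}\qquad\theta=sab\,\omega.$$

These instances lie in $\mathcal C(r,a,b)$. Whenever Lemma E.1 applies to each $\omega_j$, the Bayes MSE is at least $s^2a^2b^2/2$.

*A common sign.* Let all $\omega_j$ equal one uniform sign. Then $y$ and the sum of the test rows are sufficient. This is the setting of Lemma E.1 with $\mu_1^2=s^2b^2/r$ and $\mu_2^2=ms^2a^2/r$. The choice $s^2=\sqrt{r/m}/(8ab)$ gives the lower bound $ab\sqrt{r/m}/16$.

*Independent signs.* Let the $\omega_j$ be independent and uniform. When estimating $\omega_j$, reveal all the other signs. By sufficiency, $y$ and the other test rows reduce to one Gaussian observation of $\zeta$. This is the setting of Lemma E.1 with

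$$\mu_1^2=\frac{s^2\{b^2+(m-1)a^2\}}r,\qquad\mu_2^2=\frac{s^2a^2}r.$$

The choice $s^2=\frac18\min\{\sqrt r/(ab),\ \sqrt{r/m}/a^2\}$ gives the lower bound $\frac1{16}\min\{ab\sqrt r,\ b^2\sqrt{r/m}\}$.

These two bounds complete the proof of (5), because

$$\min\{ab\sqrt r,\ (ab+b^2)\sqrt{r/m}\}\le ab\sqrt{r/m}+\min\{ab\sqrt r,\ b^2\sqrt{r/m}\}.$$

*Pointwise estimators.* The other test rows are now unavailable, so $\mu_1^2=s^2b^2/r$ and $\mu_2^2=s^2a^2/r$. The choice $s^2=\sqrt r/(8ab)$ gives the lower bound $ab\sqrt r/16$. ∎
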